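# Small Decision Trees for Composed Functions May Need Interleaving

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimal decision tree for the parity of two functions on disjoint sets of variables can be obtained by evaluating one function after the other. We ask how far this strategy is from optimal if parity is replaced by an arbitrary Boolean function. We show that it can increase the size from $s$ to $s^{\Omega(\log s/(\log\log s)^2)}$, even for inner functions of three variables, and that size $s^{O(\log s)}$ always suffices. For every fixed $r\ge 2$, the same lower bound separates trees that may visit each inner function $r$ times from trees that may do so $r-1$ times. For search problems the gap is exponential.

## 1. Introduction

Boolean functions are often built from smaller ones. We consider compositions $F=f(g_1,\dots,g_n)$, where the inner functions $g_1,\dots,g_n$ are nonconstant and are defined on pairwise disjoint sets $X_1,\dots,X_n$ of variables, called blocks. If all inner functions are copies of $g$, we write $F=f\circ g$. All functions in this paper are total. The obvious way to construct a decision tree for $F$ is to take a tree for $f$ and to replace each query by a tree for the corresponding inner function. Such a tree finishes its work on one block before it turns to the next one.

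Let $\mathrm D(f)$ be the minimum depth and $\mathrm{DT}(f)$ the minimum size, i.e., number of leaves, of a decision tree for $f$. For depth the obvious construction is optimal (Montanaro [11], Tal [14]). For size it is optimal if the outer function is parity. Sieling [13, Lemma 11] shows this by exchanging regions of a tree until the blocks are no longer interleaved, and obtains $\mathrm{DT}(g_1\oplus g_2)=\mathrm{DT}(g_1)\,\mathrm{DT}(g_2)$. This identity and its variants are used to amplify nonapproximability results for minimizing and learning decision trees, see also Hancock, Jiang, Li and Tromp [8] and Koch, Strassle and Tan [10].

We ask what it costs to remove the interleaving for other outer functions. A *visit* of a path to the block $X_i$ is a maximal sequence of consecutive nodes that test variables of $X_i$. A tree is an *$r$-visit tree* if each path makes at most $r$ visits to each block. Let $\mathrm{DT}_r(F)$ be the minimum size of an $r$-visit tree for $F$ with respect to the given blocks. The question is how large $\mathrm{DT}_1(F)$ can be in terms of $\mathrm{DT}(F)$.

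The answer depends on the following parameter of the inner functions. Constant functions have *level* 0. A function $g$ has level at most $r$ if there is a monomial $\mu$ such that $g$ is constant on $\mu^{-1}(0)$ and the subfunction $g_{|\mu=1}$ has level at most $r-1$. We write $\mathrm{lev}(g)$ for the least such $r$, and $\mathrm{lev}(g)=\infty$ if there is none. The functions of finite level are the decision lists that test single literals. The functions of level 1 are the nonconstant monomials and clauses, and $x_1\wedge(x_2\vee x_3)$ has level 2. Every level occurs.

**Theorem 1:** *Let $g$ be a fixed function of level $r$, where $2\le r<\infty$. For each sufficiently large power of two $k$ there is a Boolean function $f$ with $\mathrm D(f)\ge k^2/2$ such that*
$$\mathrm{DT}_r(f\circ g)\le k^{O(k)}\qquad\text{and}\qquad \mathrm{DT}_{r-1}(f\circ g)\ge 2^{k^2/2}.$$

If $s$ denotes the upper bound, the lower bound is $s^{\Omega(\log s/(\log\log s)^2)}$. Thus no fixed number of visits guarantees a tree whose size is polynomial in the minimum. The second result shows that the gap is optimal up to the factor $(\log\log s)^2$ in the exponent. We do not know whether this factor can be removed.

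**Theorem 2:** *Let $F=f(g_1,\dots,g_n)$ be any composition and let $s=\mathrm{DT}(F)$. Then $\mathrm{DT}_1(F)\le s^{23\log s}$.*

The closest earlier results are lifting theorems, which bound $\mathrm{DT}(f\circ g)$ from below in terms of $\mathrm D(f)$. Urquhart [15] proves an exponential bound, in the setting of resolution, where $g$ is the parity of two variables. The composition theorem for rank of Dahiya and Mahajan [6] gives $\log\mathrm{DT}(f\circ g)\ge \mathrm D(f)$ whenever $g$ is not a decision list. Related results for randomized trees are due to Byramji and Impagliazzo [5] and to Agarwal, Ben-David and Blais [1]. Alekseev, Filmus and Smal [2] determine the functions $g$ for which $\log\mathrm{DT}(f\circ g)$ is polynomially related to $\mathrm D(f)$. For decision lists other than monomials and clauses one obtains the bound $\Omega(\sqrt{\mathrm D(f)})$ by way of certificate complexity. To our knowledge it has not been decided whether this can be improved to a linear bound. We show that the square root is necessary.

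**Corollary 3:** *Let $g$ be a fixed nonconstant function.*

*(a) The bound $\mathrm{DT}_1(f\circ g)\le \mathrm{DT}(f\circ g)^{O(1)}$ holds for all $f$ iff $\mathrm{lev}(g)\in\{1,\infty\}$.*

*(b) The bound $\log\mathrm{DT}(f\circ g)=\Omega(\mathrm D(f))$ holds for all $f$ iff $\mathrm{lev}(g)=\infty$. If $2\le\mathrm{lev}(g)<\infty$, then $\log\mathrm{DT}(f\circ g)$ is $\Omega(\sqrt{\mathrm D(f)})$ for all $f$, and it is $O(\sqrt{\mathrm D(f)}\log \mathrm D(f))$ for some functions $f$ of arbitrarily large depth.*

For a fixed inner function $g$, a bound like that of Theorem 2 can be derived from the lifting theorems, with a constant that depends on $g$. In Theorem 2 the constant is absolute, and the inner functions may be different and arbitrarily large.

The proof of Theorem 1 has three parts. Section 3 shows that trees with too few visits have size at least $2^{\mathrm D(f)}$. In Section 4 we construct a search problem of large depth whose composition with $g$ has a tree of polynomial size. In Section 5 we turn this search problem into a Boolean function. Theorem 2 and Corollary 3 are proved in Section 6.

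## 2. Preliminaries

We write $\log$ for the logarithm to base 2 and $|T|$ for the size of a tree $T$. The variables of the outer function are $z_1,\dots,z_n$, and $[z=c]$ is the literal that is true iff $z=c$. A tree is *reduced* if no path tests a variable twice. Reducing a tree and assigning constants to variables both replace nodes by one of their subtrees. Hence, they increase neither the size nor the number of visits to any block. A path *fixes* $g_i$ if the results of its tests make $g_i$ constant.

To see that every level occurs, let $a_0=x_0$ and $a_r=x_r\wedge\bar a_{r-1}$. Then $\mathrm{lev}(a_1)=1$. For $r\ge2$, both $\bar a_r$ and $\bar a_{r-1}$ are disjunctions of two nonconstant functions on disjoint sets of variables, so they imply no literal. Therefore $x_r$ is the only nonempty monomial outside of which $a_r$ is constant. Since negation preserves the level, $\mathrm{lev}(a_r)=r$ follows. The parity of two variables has level $\infty$.

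A *search problem* is a set $A$ of monomials over $z_1,\dots,z_n$. A tree *solves* $A$ if each leaf is labeled by a monomial of $A$ that is satisfied by all inputs reaching the leaf. A tree over the blocks solves $A(g_1,\dots,g_n)$ if the label of each leaf is satisfied by $(g_1(x),\dots,g_n(x))$ for all $x$ reaching the leaf. We use the notation $A\circ g$, $\mathrm D$ and $\mathrm{DT}_r$ as for functions. The problem $A_{|z_i=c}$ is obtained by substituting $c$ for $z_i$ and deleting the falsified monomials. Computing a function $f$ is the special case where $A$ consists of all implicants of $f$ and of $\bar f$.

We call $A$ *$q$-hard* if an adversary can consistently answer any fewer than $q$ adaptively chosen queries to $z_1,\dots,z_n$ such that no monomial of $A$ is confirmed. A monomial is *confirmed* if all its variables have been queried and the answers satisfy it. Every tree solving a $q$-hard problem has depth at least $q$.

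## 3. A Lower Bound for Trees with Few Visits

We adapt the usual argument for lifting depth to size [6, 15] by treating a whole visit in one step.

**Theorem 4:** *Let $1\le r<\mathrm{lev}(g)$. Then $\mathrm{DT}_r(A\circ g)\ge 2^{\mathrm D(A)}$ for every solvable search problem $A$, and in particular for every Boolean function.*

**Proof:** We prove a more general statement by induction on $|T|$. Let $T$ be a reduced tree solving $A(g_1,\dots,g_n)$ in which each path makes at most $r_i$ visits to $X_i$, where $0\le r_i<\mathrm{lev}(g_i)$. Then $|T|\ge2^{\mathrm D(A)}$.

All $g_i$ are nonconstant. Hence, if $T$ is a leaf, its label is the empty monomial and $\mathrm D(A)=0$. Otherwise let the root test a variable of $X_i$. Follow each path up to the first node that is a leaf or belongs to another block. Let $T_1,\dots,T_p$ be the subtrees at these nodes and let $h_1,\dots,h_p$ be the corresponding subfunctions of $g_i$. The tree $T_j$ solves the problem in which $g_i$ is replaced by $h_j$, and its paths make at most $r_i-1$ visits to $X_i$. If $\mathrm{lev}(h_j)\ge r_i$ for some $j$, the induction hypothesis applies to $T_j$ and we are done.

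Now let $\mathrm{lev}(h_j)\le r_i-1$ for all $j$. Choose $c$ such that $\mathrm D(A_{|z_i=c})\ge\mathrm D(A)-1$. Some $h_j$ takes the value $c$. If it were the only one, $g_i$ would be constant outside of the monomial describing the path to $T_j$, and $\mathrm{lev}(g_i)\le r_i$ would follow. Hence, at least two of the functions $h_j$ take the value $c$. In the two corresponding subtrees we assign the remaining variables of $X_i$ such that $h_j=c$. We obtain two trees for the composition of $A_{|z_i=c}$ with the other inner functions. By induction each of them has at least $2^{\mathrm D(A)-1}$ leaves. □

## 4. An Exponential Gap for Search Problems

We show that the bound of Theorem 4 fails as soon as $r$ reaches the level of $g$. For the sake of the induction, $g$ may be constant in this section.

**Theorem 5:** *Let $g$ be a function of at most $m$ variables with $\mathrm{lev}(g)\le r<\infty$, and let $q\ge2$ be a power of two. There is a $q$-hard search problem $A$ with $q^{O(1)}$ variables and $q^{O(1)}$ monomials of length $O(\log q)$ such that $A\circ g$ is solved by an $r$-visit tree of size $q^{O(1)}$. Moreover, if a path from the root to a leaf makes $r$ visits to a block, it fixes the inner function of this block. The constants depend only on $m$ and $r$.*

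For $\mathrm{lev}(g)=r\ge2$, Theorem 4 yields $\mathrm{DT}_{r-1}(A\circ g)\ge2^q$. Thus Theorem 2 does not extend to search problems.

**Proof:** We use induction on $r$. If $r=0$, then $g$ is a constant $c$. Let $A$ consist of the single literal $[z_1=c]$. The adversary answers $\bar c$, and a single leaf solves $A\circ g$.

Let $r\ge1$. Choose $\mu$ and $c$ such that $g=c$ on $\mu^{-1}(0)$ and $g'=g_{|\mu=1}$ has level at most $r-1$. Let $A'$ and $T'$ be the search problem and the tree for $g'$. Suppose that $A'$ has $n'$ variables and $N'$ monomials.

We take $q^2$ copies of $A'$ on disjoint sets of variables and arrange them in $q$ layers. The $i$th copy in layer $j$ is called $(j,i)$. For $j\ge2$ we attach to the copy $(j,i)$ a pointer $p(j,i)\in\{1,\dots,q\}$, which is encoded by $\log q$ new variables. The problem $A$ consists of the following monomials.

- **(M1)** The monomials of the copy $(q,1)$.
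- **(M2)** The monomials $[z=c]\wedge[p(j,i)=i']\wedge t$, where $j\ge2$, $z$ is a variable of the copy $(j,i)$ and $t$ is a monomial of the copy $(j-1,i')$.
- **(M3)** The literals $[z=c]$, where $z$ is a variable of a copy in layer 1.

There are at most $q^2(n'+\log q)$ variables and at most $N'+q^3n'N'+qn'$ monomials. The maximum length grows by at most $1+\log q$. The remaining claims follow from two lemmas.

**Lemma 6:** *$A\circ g$ is solved by an $r$-visit tree of size at most $(mq^2n'+1)\,q^m\,|T'|$ that has the additional property stated in Theorem 5.*

**Lemma 7:** *$A$ is $q$-hard.* □

**Proof of Lemma 6:** The tree scans the blocks of all copies, layer by layer, starting with layer 1. In each block it tests the literals of $\mu$. The scan stops at the first false literal, so it has at most $mq^2n'+1$ outcomes.

If no literal is false, all inner functions of the copy $(q,1)$ have become $g'$. We run $T'$ on this copy and obtain a monomial of type (M1). Otherwise the scan stops in the block of some variable $z$ of a copy $(j,i)$, and we know that $z=c$. If $j=1$, we have a monomial of type (M3). If $j\ge2$, we query all variables in the $\log q$ blocks of $p(j,i)$, one block after the other. This has at most $q^m$ outcomes. Let $i'$ be the value of the pointer. The scan has passed the whole layer $j-1$, so all inner functions of the copy $(j-1,i')$ have become $g'$. We run $T'$ on this copy and obtain a monomial of type (M2).

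The blocks of the pointer are visited once and are evaluated completely. Every other block is visited at most once by the scan and at most $r-1$ times by $T'$. Consider such a block with $r$ visits. If $r\ge2$, it is visited $r-1$ times by $T'$, and its function is fixed by the induction hypothesis. If $r=1$, then $g'$ is constant and the function is fixed by the scan. □

**Proof of Lemma 7:** A copy is *touched* once one of its variables or a variable of its pointer has been queried. The adversary declares some copies to be *live*. Initially only $(q,1)$ is live. When a live copy $(j,i)$ is touched for the first time, the adversary chooses an untouched copy $(j-1,i')$, declares it live and sets $p(j,i)=i'$.

At any time exactly one live copy is untouched, and each query lowers its layer by at most one. Before each of the first $q-1$ queries this layer is at least 2, and fewer than $q$ copies are touched. Hence, the required choice is always possible.

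The variables of each live copy are answered by a separate adversary for $A'$. The variables of the other copies are answered by $\bar c$ and the variables of their pointers by 0. This is consistent, since a copy that is touched while it is not live never becomes live.

No monomial of a live copy is confirmed, which excludes (M1). A variable of a copy is answered by $c$ only if the copy is live and touched. Such a copy is not in layer 1, and its pointer leads to a live copy. This excludes (M3) and (M2). □

## 5. From Search Problems to Boolean Functions

The tree of Section 4 finds some satisfied monomial, but we have no control over which one. We therefore construct a function of large depth that becomes easy as soon as *any* satisfied monomial is known.

**Theorem 8:** *Let $\gamma$ be a constant and let $k$ be a sufficiently large power of two. Let $A$ be a nonempty $k^3$-hard search problem with at most $k^\gamma$ monomials of length at most $\gamma\log k$. Then there is a Boolean function $f$ of the variables of $A$ and some further variables such that $\mathrm D(f)\ge k^2/2$ and $\mathrm D(f_{|t=1})=O(k\log k)$ for each $t\in A$.*

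We first derive the separation.

**Proof of Theorem 1:** Apply Theorem 5 with $q=k^3$, and apply Theorem 8 to the resulting problem $A$. The lower bound on $\mathrm{DT}_{r-1}(f\circ g)$ follows from Theorem 4.

For the upper bound we start with the tree for $A\circ g$. At a leaf labeled by $t$ we simulate a tree of depth $O(k\log k)$ for $f_{|t=1}$. Whenever it asks for an inner function that is not yet fixed, we query all remaining variables of the block. If $g$ has $m$ variables, the total size is at most $k^{O(1)}2^{m\cdot O(k\log k)}=k^{O(k)}$. The simulation adds at most one visit to each block, and it adds none to a block that already has $r$ visits. □

**Proof of Theorem 8:** We modify the pointer function of Göös, Pitassi and Watson [7], using back pointers as in Ambainis et al. [3]. In [3] a randomized algorithm finds back pointers by sampling columns. Here a satisfied monomial selects the columns. The function itself checks that the few monomials that would select the wrong columns are not satisfied.

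Consider a table with $k$ columns and $h=\lfloor k/\log k\rfloor$ rows. Let $d=\lceil\log|A|\rceil+2$. We assign to each $t\in A$ a set $\Gamma(t)$ of at most $d$ columns such that
$$\bigl|\{t\in A\mid\Gamma(t)\cap G=\emptyset\}\bigr|<k\quad\text{for each set $G$ of at least $k/2$ columns.}\tag{1}$$
This is the standard random construction of a disperser. If $d$ columns are drawn independently for each $t$, then (1) fails with probability at most $2^k|A|^k2^{-dk}<1$.

Each cell $a$ of the table carries the following *symbols*.

1. A *content*, which is a cell of the table or one of the two values *blank* and *dead*.
2. For each column $j$ not containing $a$, a *pointer* $\pi_a(j)$ to a cell of column $j$.

A cell is *marked* if its content is the cell itself. Let $G(a)$ consist of the column of $a$ and of all other columns $j$ for which the cell $\pi_a(j)$ has the content $a$. The cell $a$ is *valid* if the following conditions hold.

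- **(V1)** The cell $a$ is marked, and all other cells of its column are blank.
- **(V2)** None of the cells $\pi_a(j)$ is blank or marked.
- **(V3)** $|G(a)|\ge k/2$.
- **(V4)** No monomial $t\in A$ with $\Gamma(t)\cap G(a)=\emptyset$ is satisfied.

The function $f$ takes the value 1 iff there is a valid cell.

It remains to encode the symbols. Let $b=2\log k$. Each symbol has at most $kh+2\le2^b$ values. Choose a $b\times8b$ matrix $E$ over $\mathrm{GF}(2)$ such that each nonempty sum of rows has more than $b$ ones. By Hoeffding's inequality a random matrix fails with probability at most $2^be^{-9b/4}<1$. Each symbol is represented by $8b$ variables. Its value is obtained by applying $E$ and then a fixed map from $\{0,1\}^b$ onto the set of its values. The matrix keeps full row rank if $b$ columns are deleted. Hence, a symbol can still take every value after any $b$ of its variables have been assigned.

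The theorem follows from two lemmas.

**Lemma 9:** *For each $t\in A$ we have $\mathrm D(f_{|t=1})=O(k\log k)$.*

**Lemma 10:** *$\mathrm D(f)>k^2/2$.* □

**Proof of Lemma 9:** Let $t$ be satisfied. If $a$ is valid, (V4) implies that $\Gamma(t)$ intersects $G(a)$. Then $a$ is the content of some cell in a column of $\Gamma(t)$. We read the contents of all cells in these columns. This gives at most $dh=O(k)$ candidates, which include every valid cell.

Of two different candidates $a$ and $a'$ we can eliminate one by reading at most two symbols. If they are in the same column, we read the content of $a$. If $a$ is marked, $a'$ violates (V1), and otherwise $a$ does. If $a'$ is in a different column $j$, we read $\pi_a(j)$ and the content of that cell. If the cell is blank or marked, $a$ violates (V2), and otherwise $a'$ violates (V1).

If there is no candidate, the output is 0. Otherwise we check (V1)–(V3) for the last remaining candidate by reading at most $h+2k$ symbols. If these conditions hold, then by (1) condition (V4) concerns fewer than $k$ monomials, and we query their variables. In total we read $O(k)$ symbols and monomials with $O(\log k)$ variables each. □

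**Proof of Lemma 10:** We describe an adversary for $k^2/2$ queries. Queries to the variables of $A$ are passed to the adversary for $A$. The first $b$ queried variables of each symbol are answered by 0. At the next query to one of its variables the symbol is *opened*.

When a symbol of a cell is opened for the first time, the cell becomes *decided*, and the adversary chooses the values of all its symbols. The pointers are arbitrary. The content is dead if all other cells of the column are already decided, and blank otherwise. Whenever a symbol is opened, its remaining variables are fixed such that it takes the chosen value. This is possible by the choice of $E$.

After at most $k^2/2$ queries, the number of decided cells is less than $k^2/(2b)\le kh/2$. Hence, the set $G$ of columns containing an undecided cell has more than $k/2$ elements. All decided cells in these columns are blank, and each other column contains a dead cell. The symbols of the undecided cells can still take arbitrary values. If we make all undecided cells dead, no cell is marked and $f=0$.

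To obtain $f=1$, select one undecided cell in each column of $G$, and let $a$ be one of the selected cells. Give all selected cells the content $a$ and make the other undecided cells blank. Let $\pi_a(j)$ be the selected cell of column $j$ if $j\in G$, and the dead cell of column $j$ otherwise. Then $G(a)=G$ and (V1)–(V3) hold.

By (1), fewer than $k$ monomials occur in (V4). We ask the adversary for $A$ for all their variables. Altogether it receives at most $k^2/2+\gamma k\log k<k^3$ queries, so none of these monomials is confirmed. Since all their variables have been assigned, they are all false, and (V4) holds. Thus both values of $f$ are consistent with the answers. □

## 6. A Quasipolynomial Simulation by 1-Visit Trees

**Proof of Theorem 2:** We call an inner function and its block *simple* if the function has level 1. For simple functions interleaving turns out to be useless. The *expansion* of a reduced tree over $z_1,\dots,z_n$ is obtained by replacing each test of $z_i$ by the list that tests the literals of $g_i$ until its value is known. It is a 1-visit tree.

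**Lemma 11:** *Let $g_1,\dots,g_n$ be simple and let $T$ solve $B(g_1,\dots,g_n)$ for a search problem $B$. Then $B$ is solved by a reduced tree whose expansion has size at most $|T|$.*

**Proof:** After negating variables and inner functions and fixing inessential variables, we may assume that $g_i$ is the conjunction of $m_i\ge1$ variables. The size of the expansion of a tree $U$, which we call the weight of $U$, is the sum over all leaves of $\prod m_i$. Here $i$ ranges over the tests on the path with the result $z_i=0$.

We use induction on $|T|$, where $T$ is reduced. A leaf is labeled by the empty monomial, and the claim is trivial. Otherwise let the root test a variable of $X_i$ and let $T_0,T_1$ be its subtrees. Let $w_c$ be the minimum weight of a tree solving $B_{|z_i=c}$. By testing $z_i$ first we can solve $B$ with weight $m_iw_0+w_1$. Assigning the rest of $X_i$ in $T_0$ and using the induction hypothesis, we get $|T_0|\ge w_0$. If $m_i=1$, we also have $|T_1|\ge w_1$ and are done.

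Let $m_i>1$. Then $T_1$ solves the problem with $m_i-1$ in place of $m_i$. By induction there is a tree $U$ for $B$ whose weight for these parameters is $(m_i-1)\sigma+\tau\le|T_1|$. The first term is the contribution of the paths containing $z_i=0$, and $\tau$ is that of the other paths. The tree $U_{|z_i=1}$ has weight $\tau$, so $\tau\ge w_1$. For the original parameters $U$ has weight $m_i\sigma+\tau$. If $\sigma\le w_0$, this is at most $|T_0|+|T_1|$. If $\sigma>w_0$, then
$$m_iw_0+w_1\le w_0+(m_i-1)\sigma+\tau\le|T_0|+|T_1|.\qquad\square$$

For the other inner functions we count 0-leaves and 1-leaves separately. Let $\ell_c(g)$ be the minimum number of $c$-leaves of a tree for $g$. This number does not increase when variables are assigned, and $\ell_c(g)\le\ell_c(g_{|x=0})+\ell_c(g_{|x=1})$. It is 1 for the constant $c$ and 0 for the constant $\bar c$.

**Lemma 12:** *Let $g$ be neither constant nor simple. Then $\ell_0(g),\ell_1(g)\ge2$, and there is a single tree for $g$ that has at most $\ell_c(g)^4/2$ leaves labeled by $c$, for both values of $c$.*

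**Proof:** If a tree has only one $c$-leaf, $g^{-1}(c)$ is a subcube. This proves the first claim. W.l.o.g. let $\ell_0\le\ell_1$.

Take a tree with $\ell_0$ 0-leaves and a tree with $\ell_1$ 1-leaves. For each essential variable $x$ there are a 0-input and a 1-input that differ only in $x$. They reach a 0-leaf of the first tree and a 1-leaf of the second tree whose paths contradict each other exactly in $x$. Hence, there are at most $\ell_0\ell_1$ essential variables.

Now take a smallest tree among those with $\ell_0$ 0-leaves. It is reduced, it tests only essential variables, and there is a 0-leaf below each internal node. Thus it has at most $\ell_0^2\ell_1\le\ell_1^3$ internal nodes, and each of them has at most one 1-leaf as a successor. Since $\ell_c^3\le\ell_c^4/2$, the claim follows. □

Let $T$ be a minimal tree for $F$. We may assume $s=|T|\ge2$. For a leaf $v$ let $t_v$ be the monomial consisting of the literals $[z_i=c]$ for which the path to $v$ fixes $g_i$ to $c$. The remaining inner functions can take arbitrary values independently of each other. Hence, on all inputs satisfying $t_v$ the function $f$ equals the label of $v$. In particular, the monomials of a 0-leaf and of a 1-leaf always contradict each other.

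The next lemma selects leaves whose monomials are cheap. The selection rule is similar to the Delayer strategies of Beyersdorff, Galesi and Lauria [4].

**Lemma 13:** *Let $I\subseteq\{1,\dots,n\}$ and let $c_i\in\{0,1\}$ for $i\in I$. We can remove all tests of the blocks $X_i$, $i\in I$, from $T$, each time keeping one of the two subtrees, such that each remaining leaf $v$ has the following property. If $I(v)$ is the set of all $i\in I$ for which $z_i$ occurs in $t_v$, then $t_v$ contains $[z_i=c_i]$ for all $i\in I(v)$, and*
$$\prod_{i\in I(v)}\ell_{c_i}(g_i)\le s.$$

**Proof:** For a node $u$ of $T$ let $T_u$ be its subtree and let $W(u)=\prod_{i\in I}\ell_{c_i}(g_{i|u})$, where $g_{i|u}$ is the subfunction given by the path to $u$. We proceed from the root downwards. If $u$ tests a block with index in $I$ and has the successors $u_0,u_1$, then $W(u)\le W(u_0)+W(u_1)$ and $|T_u|=|T_{u_0}|+|T_{u_1}|$. Hence, we can keep a successor for which the ratio $W(u)/|T_u|$ does not decrease. At all other nodes the ratio does not decrease for either successor.

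Each remaining leaf $v$ therefore satisfies $W(v)\ge\frac1s\prod_{i\in I}\ell_{c_i}(g_i)>0$. Since $W(v)$ is positive, no $g_i$ with $i\in I$ is fixed to $\bar c_i$. The factor of $W(v)$ with index $i$ is 1 if $i\in I(v)$, and it is at most $\ell_{c_i}(g_i)$ otherwise. This implies the inequality. □

We continue the proof of Theorem 2 with a weighted form of the halving argument of Moshkov [12] and Hegedüs [9]. A *pair* consists of a 0-leaf and a 1-leaf of $T$. It *survives* a partial assignment $\alpha$ to $z_1,\dots,z_n$ if neither of its two monomials is falsified by $\alpha$. Let $Q(\alpha)$ be one plus the number of surviving pairs. Let $M(\alpha)$ be the minimum size of a 1-visit tree for the composition of $f_{|\alpha}$ with the inner functions of the unassigned variables. For $\kappa=16\ln s$ we prove
$$M(\alpha)\le Q(\alpha)^\kappa\tag{2}$$
by induction on $Q=Q(\alpha)$.

Each input $z$ satisfies $t_v$ for some leaf $v$ labeled by $f(z)$. Hence, $Q=1$ implies that $f_{|\alpha}$ is constant and $M(\alpha)=1$. Let $Q\ge2$, and let $J$ be the set of all $i$ for which $z_i$ is unassigned and $g_i$ is not simple.

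**Case 1:** There is some $i\in J$ such that $Q(\alpha,z_i=c)\le Q\cdot\ell_c(g_i)^{-4/\kappa}$ for both values of $c$.

We evaluate $g_i$ by the tree of Lemma 12 and continue optimally. Both numbers $Q(\alpha,z_i=c)$ are smaller than $Q$, so the induction hypothesis yields
$$M(\alpha)\le\sum_{c\in\{0,1\}}\frac{\ell_c(g_i)^4}{2}\cdot Q^\kappa\,\ell_c(g_i)^{-4}=Q^\kappa.$$

**Case 2:** For each $i\in J$ there is a value $c_i$ such that $Q(\alpha,z_i=c_i)>Q\cdot\ell_{c_i}(g_i)^{-4/\kappa}$.

Let $i\in J$. Since $1-e^{-y}\le y$, the number of pairs that survive $\alpha$ but not $z_i=c_i$ is at most
$$\frac{4Q}{\kappa}\ln\ell_{c_i}(g_i).\tag{3}$$
Let $I$ consist of $J$ and the indices of the assigned variables. For the latter let $c_i$ be the value given by $\alpha$. Lemma 13 yields a tree of size at most $s$ that only tests simple blocks of unassigned variables. We label each of its leaves $v$ by the monomial $t'_v$ obtained from $t_v$ by deleting the literals with indices in $I$. Then the tree solves the composition of the search problem $B$ of all these labels with simple functions.

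By Lemma 11 there is a tree for $B$ whose expansion has size at most $s$. We use this expansion as the top part of our tree. At each of its leaves every block is either evaluated or not yet visited. The assignment $\beta$ of the values found satisfies $t'_v$ for some remaining leaf $v$.

Consider a pair that survives $\alpha$ and $\beta$. One of its leaves, say $u$, has a label different from that of $v$. Hence, $t_u$ contradicts a literal of $t_v$. This literal is satisfied neither by $\alpha$ nor by $\beta$, because the pair survives. By Lemma 13 it is of the form $[z_i=c_i]$ with $i\in J\cap I(v)$. By (3) and Lemma 13 the number of such pairs is at most
$$\frac{4Q}{\kappa}\sum_{i\in J\cap I(v)}\ln\ell_{c_i}(g_i)\le\frac{4Q\ln s}{\kappa}=\frac Q4.$$
Thus $Q(\alpha,\beta)\le1+\lfloor Q/4\rfloor\le Q/2$. We continue optimally at each leaf. Since $2^\kappa\ge s$, the induction hypothesis yields $M(\alpha)\le s\,(Q/2)^\kappa\le Q^\kappa$.

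This proves (2). For the empty assignment we have $Q\le1+s^2/4\le s^2$, and therefore $\mathrm{DT}_1(F)\le s^{32\ln s}\le s^{23\log s}$. □

**Proof of Corollary 3:** Let $\mathrm{lev}(g)=1$. Then $\mathrm{DT}_1(f\circ g)=\mathrm{DT}(f\circ g)$ by Lemma 11. Take for $f$ the conjunction of $n$ variables if $g$ is a monomial, and their disjunction otherwise. Then $\mathrm D(f)=n$ and $\mathrm{DT}(f\circ g)=O(n)$, so the linear bound in (b) fails.

Let $\mathrm{lev}(g)=\infty$. Theorem 4 applies for every $r$, so $\mathrm{DT}(f\circ g)\ge2^{\mathrm D(f)}$. Consequently,
$$\mathrm{DT}_1(f\circ g)\le\mathrm{DT}(g)^{\mathrm D(f)}\le\mathrm{DT}(f\circ g)^{\log\mathrm{DT}(g)}.$$

Finally, let $2\le\mathrm{lev}(g)<\infty$. Theorems 4 and 2 give $\mathrm D(f)\le\log\mathrm{DT}_1(f\circ g)\le23\log^2\mathrm{DT}(f\circ g)$ for all $f$. The functions of Theorem 1 violate the bound in (a) and satisfy $\log\mathrm{DT}(f\circ g)=O(k\log k)=O(\sqrt{\mathrm D(f)}\log\mathrm D(f))$. □

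## References

[1] Agarwal, A., Ben-David, S. and Blais, E. (2026). The information complexity of decision trees. arXiv:2609.12164.

[2] Alekseev, Y., Filmus, Y. and Smal, A. (2024). Lifting dichotomies. In *Proc. of the Computational Complexity Conference*, LIPIcs 300, Article 9.

[3] Ambainis, A., Balodis, K., Belovs, A., Lee, T., Santha, M. and Smotrovs, J. (2017). Separations in query complexity based on pointer functions. *Journal of the ACM* 64, Article 32.

[4] Beyersdorff, O., Galesi, N. and Lauria, M. (2013). A characterization of tree-like resolution size. *Information Processing Letters* 113, 666–671.

[5] Byramji, F. and Impagliazzo, R. (2025). Lifting to randomized parity decision trees. In *Proc. of APPROX/RANDOM*, LIPIcs 353, Article 55.

[6] Dahiya, Y. and Mahajan, M. (2022). On (simple) decision tree rank. arXiv:2209.12877.

[7] Göös, M., Pitassi, T. and Watson, T. (2018). Deterministic communication vs. partition number. *SIAM Journal on Computing* 47, 2435–2450.

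[8] Hancock, T., Jiang, T., Li, M. and Tromp, J. (1996). Lower bounds on learning decision lists and trees. *Information and Computation* 126, 114–122.

[9] Hegedüs, T. (1995). Generalized teaching dimensions and the query complexity of learning. In *Proc. of the 8th Conference on Computational Learning Theory*, 108–117.

[10] Koch, C., Strassle, C. and Tan, L.-Y. (2024). Superconstant inapproximability of decision tree learning. arXiv:2407.01402.

[11] Montanaro, A. (2013). A composition theorem for decision tree complexity. arXiv:1302.4207.

[12] Moshkov, M.Yu. (1983). Conditional tests (in Russian). *Problemy Kibernetiki* 40, 131–170.

[13] Sieling, D. (2002). Minimization of decision trees is hard to approximate. *Electronic Colloquium on Computational Complexity*, Report No. 54.

[14] Tal, A. (2013). Properties and applications of Boolean function composition. In *Proc. of the 4th Conference on Innovations in Theoretical Computer Science*, 441–454.

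[15] Urquhart, A. (2011). The depth of resolution proofs. *Studia Logica* 99, 349–364.
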